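\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\cp{\preccurlyeq}
\def\ra{\rightarrow}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pw}{\mathcal{P}(\omega)}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\near}[1]{\langle #1\rangle}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Counterfactual Logic in Normed Spaces:\\
Similarity, Dimension and the Continuum Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the propositional counterfactual logic of David Lewis when the worlds
are the points of a finite-dimensional real normed space, the neighbourhoods of
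a world are the balls around it, and every set of worlds is a proposition. We
prove that the valid formulas determine the space up to linear isometry. For
Euclidean spaces we find the exact complexity of validity: it is
$\Pi^1_1$-complete on the line, $\Pi^1_2$-complete in the plane and
$\Pi^2_1$-complete in each dimension $n\geq 3$. For each $n\geq 3$ there is a
formula that is valid in Euclidean $n$-space if and only if the continuum
hypothesis fails, whereas validity on the line and in the plane cannot be
changed by forcing. The results hold equally for the sentences of PUC-Logic.
\end{abstract}

\section{Counterfactuals and distance}

\begin{itemize}
\item If the probe had touched the pipe, it would have touched paint.
\item If the probe had touched the pipe, it might have touched paint.
\end{itemize}

Suppose that a small probe hangs on the axis of a partly painted pipe, and that
a possible world is just a position of the probe. Similarity of worlds is then
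ordinary distance. The closest worlds in which the antecedent holds form a
circle. On the analysis of Lewis \cite{Lewis}, the first sentence says that the
whole circle is painted, and the second says that some point of it is.

Fernandes, Haeusler and Pereira \cite{PUC} built PUC-Logic on this reading of
similarity as proximity. Their aim is an inference system for counterfactuals
that can be adapted, by further rules, to further conditions on proximity. They
also suggest that the logic might teach us something about similarity itself.
We take up both questions for the proximity given by a norm, with all points of
the space as worlds and all sets of points as propositions.

The logic turns out to record the similarity completely. If a real normed space
validates the same formulas as a finite-dimensional one, the two are linearly
isometric (theorem \ref{recover}).

For Euclidean distance, on the other hand, no effective inference system is
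sound and complete, and the extent of the failure depends on the dimension
(theorems \ref{space}, \ref{plane} and \ref{line}):
\begin{center}
\begin{tabular}{lll}
Euclidean space & validity & can forcing change it?\\ \hline
the line & $\Pi^1_1$-complete & no\\
the plane & $\Pi^1_2$-complete & no\\
each dimension $n\geq 3$ & $\Pi^2_1$-complete & yes
\end{tabular}
\end{center}
In particular, a certain propositional formula is a law of counterfactuals in
three-dimensional space exactly when the continuum hypothesis is false.

The pipe explains the jump at dimension three. Every point of its axis has a
whole circle of closest worlds, so the counterfactual acts as a quantifier over
a continuum. In the plane only countably many points can have more than two
closest points in a given closed set.

The main obstacle is that the language has no names for worlds and no unit of
length, so it cannot directly say that a proposition is a pipe, or even a
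point. Section \ref{naming} overcomes this by a packing argument. We work in
ZFC, and completeness refers to computable many-one reductions.

\section{Lewis analysis in a normed space}

\begin{definition}
A \textit{space} is a real normed vector space $X$ of positive dimension. Its
points are the worlds, and the neighbourhoods of $x$ are the closed balls
$B(x,r)$, $r\geq 0$. We write $\E^n$ for $\R^n$ with the Euclidean norm.
\end{definition}

\begin{definition}
Formulas are built from atoms by the Boolean connectives and the comparative
possibility operator $\cp$. A \textit{valuation} assigns a subset of $X$ to each
atom. The connectives are classical, and $x\models\alpha\cp\beta$ iff every
neighbourhood of $x$ that contains a $\beta$-world contains an $\alpha$-world.
$\Log(X)$ is the set of formulas that are \textit{valid} in $X$, that is, true at
all worlds under all valuations.
\end{definition}

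We use the abbreviations
\[
\alpha\prec\beta:=\neg(\beta\cp\alpha),\qquad
\alpha\approx\beta:=(\alpha\cp\beta)\wedge(\beta\cp\alpha),\qquad
\near{\beta}\gamma:=(\beta\wedge\gamma)\cp\beta,
\]
as well as $\Box\alpha:=\bot\cp\neg\alpha$ and
$\Diamond\alpha:=\neg\Box\neg\alpha$, which mean ``everywhere'' and
``somewhere''. The \textit{would} and \textit{might} counterfactuals are
interdefinable with $\cp$ \cite{Lewis}, so the choice of primitive is immaterial.

We often identify a formula with the set of worlds where it holds. In finite
dimension, a non-empty closed set has nearest points to every $x$. For two such
sets $\alpha$ and $\beta$, the formula $\alpha\cp\beta$ says that
$d(x,\alpha)\leq d(x,\beta)$. For such a $\beta$ and any $\gamma$, the formula
$\near{\beta}\gamma$ says that some nearest $\beta$-world satisfies $\gamma$.
Truth is preserved when a valuation is moved by a dilation or a surjective
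isometry.

\begin{definition}
A valuation \textit{realizes} $\varphi$ if it makes $\varphi$ true at every world.
\end{definition}

Thus $\varphi$ is realizable iff $\neg\Box\varphi$ is not valid, and $\varphi$ is
valid iff $\Diamond\neg\varphi$ is not realizable. It is enough to study
realizability.

The \textit{sentences} of PUC-Logic \cite{PUC} use labels in place of $\cp$. The
labels $\circledast,\circledcirc$ quantify universally and existentially over the
neighbourhoods of a world, and $\ast,\bullet$ do so over the worlds of a
neighbourhood. The next lemma transfers all our results to them.

\begin{lemma}
In every space, PUC sentences and formulas are equivalent under fixed computable
translations.
\end{lemma}

\begin{proof}
The formula $\alpha\cp\beta$ is $(\beta^\bullet\ra\alpha^\bullet)^\circledast$.
Conversely, eliminate $\circledast$ and $\ast$ by duality and distribute
$\circledcirc$ over disjunctive normal forms. This leaves sentences
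$(\alpha_1^\bullet\wedge\dots\wedge\alpha_k^\bullet\wedge
\neg(\beta^\bullet))^\circledcirc$, where we may assume $k\geq1$ because balls are
non-empty. Since the neighbourhoods are nested, such a sentence is equivalent to
$\bigwedge_i(\alpha_i\prec\beta)$.
\end{proof}

We reserve an atom $c$ and put
$\cl(\alpha):=\neg\alpha\ra((c\prec\alpha)\wedge(\neg c\prec\alpha))$.

\begin{lemma}\label{closed}
If a valuation realizes $\cl(\alpha)$, then $\alpha$ is closed. If $\alpha$ is
closed and $c=\{x:\|x\|\in\mathbb{Q}\}$, then $\cl(\alpha)$ is realized.
\end{lemma}

\begin{proof}
Let $x\notin\alpha$. If $\cl(\alpha)$ holds at $x$, some ball around $x$ misses
$\alpha$ and meets both $c$ and $\neg c$, so it has positive radius. For the
second claim, the given $c$ and its complement are both dense.
\end{proof}

\section{Naming worlds}\label{naming}

We want a formula that forces certain atoms to denote single points, at least in
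some region of the space. We surround each such atom by as many equidistant
\textit{guards} as a sphere can hold. Every small move then brings us closer to
some guard, and this will isolate the point.

In dimension at least two, spheres are connected. The intermediate value theorem
gives two facts:
\begin{itemize}
\item[(F1)] Every vector of norm at most $2r$ is a sum of two vectors of norm $r$.
So, for each $r>0$, any two points are joined by a finite path with steps of
length exactly $r$.
\item[(F2)] Every point of a sphere of radius $K\geq1$ is at distance exactly $1$
from some other point of that sphere.
\end{itemize}

\begin{definition}
For an integer $K\geq1$, let $m_X(K)$ be the supremum of the numbers of points of
norm $K$ in $X$ with mutual distances at least $1$. A finite set $G\subseteq X$
with at least two points is \textit{linked} if the graph of its pairs at distance
$1$ is connected.
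\end{definition}

We have $m_X(K)\geq2$. By compactness and Riesz's lemma, $m_X(K)$ is finite
exactly when $X$ is finite-dimensional.

\begin{definition}
Let $G$ be linked, and let $K\geq4|G|$ and $m\geq2$ be integers. For $a\in G$ take
atoms $p_a$, $q_{a,i}$ ($1\leq i\leq m$) and $r_{a,k}$ ($0<k<K$). Put
$r_{a,0}:=p_a$ and $r_{a,K}:=\bigvee_i q_{a,i}$. The formula $\Sigma(G,K,m)$ is
the conjunction of:
\begin{itemize}
\item[(S1)] $\cl(\alpha)\wedge\Diamond\alpha$ for each of these atoms $\alpha$,
$\neg(p_a\wedge p_b)$ for $a\neq b$, and $\neg(q_{a,i}\wedge q_{a,j})$ for
$i\neq j$;
\item[(S2)] $r_{a,k}\ra(r_{a,k-1}\approx r_{a,k+1})$, for $0<k<K$;
\item[(S3)] $q_{a,i}\ra(r_{a,K-1}\cp q_{a,j})$, for $i\neq j$;
\item[(S4)] $p_a\ra(q_{a,i}\approx q_{a,j})$;
\item[(S5)] $p_a\ra(p_b\approx r_{a,1})$, if $\|a-b\|=1$;
\item[(S6)] $p_a\ra(p_b\cp p_{b'})$, if $\|a-b\|\leq\|a-b'\|$.
\end{itemize}
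\end{definition}

\begin{lemma}\label{intended}
If $G\subseteq X$ and $m\leq m_X(K)$, then $\Sigma(G,K,m)$ is realized in $X$ by a
valuation in Borel sets with $p_a=\{a\}$ and with $c$ as in lemma \ref{closed}.
\end{lemma}

\begin{proof}
Choose unit vectors $u_1,\dots,u_m$ with $\|Ku_i-Ku_j\|\geq1$ for $i\neq j$. Put
$q_{a,i}=\{a+Ku_i\}$ and $r_{a,k}=\{a+ku_i:1\leq i\leq m\}$. Every point of a layer
$r_{a,k}$ is at distance exactly $1$ from each adjacent layer. All six conditions
follow.
\end{proof}

\begin{lemma}\label{isolate}
Suppose that a valuation realizes $\Sigma(G,K,m)$ in a finite-dimensional space
$Y$. Then $m\leq m_Y(K)$. If $m=m_Y(K)$ and $\dim Y\geq2$, then, after a dilation
of the valuation, there are distinct points $x_a\in Y$ ($a\in G$) such that:
\begin{itemize}
\item[(i)] $\|a-b\|=1$ implies $\|x_a-x_b\|=1$;
\item[(ii)] $\|a-b\|\leq\|a-b'\|$ implies $\|x_a-x_b\|\leq\|x_a-x_{b'}\|$;
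\item[(iii)] $x_a$ is the only $p_a$-world in $B(x_a,K/2)$.
\end{itemize}
\end{lemma}

\begin{proof}
By compactness there is $0<\varepsilon<1/2$ such that
\begin{equation}\label{eps}
\text{no $m_Y(K)+1$ points of norm $K$ have mutual distances}\geq1-2\varepsilon.
\end{equation}

\textit{Choosing the scale.} A \textit{guard pair} is a pair
$(y,y')\in q_{a,i}\times q_{a,j}$ with $i\neq j$. Its length $\|y-y'\|$ is positive.
Start from any guard pair $(y,y')$, of length $\delta$. If some guard pair $(z,z')$
with $\|z-y\|\leq4K\delta$ has length less than $(1-\varepsilon)\delta$, pass to it
and repeat. If this never stopped, the first components would form a Cauchy
sequence and the lengths would tend to $0$. Some triple $(a,i,j)$ would occur
infinitely often, and the limit would lie in the disjoint closed sets $q_{a,i}$ and
$q_{a,j}$. So the process stops. After a dilation we have a guard pair
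$(y,y')\in q_{a,i}\times q_{a,j}$ of length $1$ such that
\begin{equation}\label{scale}
\text{every guard pair starting in $B(y,4K)$ has length}\geq1-\varepsilon.
\end{equation}

\textit{Finding the points.} By (S3), some point of $r_{a,K-1}$ is within distance
$1$ of $y$. By (S2) we descend through the layers in steps of length at most $1$.
We reach $x_a\in p_a$ with $\|x_a-y\|\leq K$ and $d(x_a,r_{a,1})\leq1$. If
$\|a-b\|=1$, then (S5) at $x_a$ gives $x_b\in p_b$ with $\|x_a-x_b\|\leq1$, and
(S5) at $x_b$ gives $d(x_b,r_{b,1})\leq1$. Continuing along a spanning tree of $G$
we obtain such a point $x_b$ for every $b\in G$. These points lie in $B(y,2K)$ and
their mutual distances are less than $|G|$.

For $x\in p_b$, let $\rho(x)$ be the distance from $x$ to $q_{b,i}$, which by (S4)
does not depend on $i$. Call $x$ \textit{good} if $x\in B(y,3K)$ and
$\rho(x)\leq K$. Ascending through the layers by (S2), again in steps of length at
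most $1$, we see that every $x_b$ is good.

\textit{Counting the guards.} Let $x\in p_b$ be good and let $\rho=\rho(x)$, which
is positive because the $q_{b,i}$ are disjoint. Choose unit vectors $u_i$ with
$x+\rho u_i\in q_{b,i}$. By (\ref{scale}), the points $Ku_i$ have mutual distances
at least $(1-\varepsilon)K/\rho\geq1-\varepsilon$. Hence $m\leq m_Y(K)$ by
(\ref{eps}).

From now on let $m=m_Y(K)$ and $\dim Y\geq2$. By (\ref{eps}), every point of norm
$K$ is at distance less than $1-2\varepsilon$ from some $Ku_i$. It follows that
$\rho>K/2$. Otherwise the $Ku_i$ would have mutual distances at least
$2-2\varepsilon$, and a point at distance $1$ from $Ku_1$, given by (F2), would be
at distance at least $1-2\varepsilon$ from all of them.

\textit{Isolation.} With $x$ still good, let $x'=x+tv\in p_b$, where $\|v\|=1$ and
$0<t\leq K/2$. Choose $i$ with $\|u_i-v\|<1/K$. Since $t<\rho$,
\[
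\rho(x')\leq\|\rho u_i-tv\|\leq(\rho-t)+t\|u_i-v\|<\rho(x).
\]
Suppose such an $x'$ exists for $x=x_b$. Then $\rho(x')<\rho(x_b)\leq K$ and
$x'\in B(y,3K)$, so $x'$ is good too. Exchanging the two points gives
$\rho(x_b)<\rho(x')$, a contradiction. This proves (iii).

Since $|G|\leq K/4$, the nearest $p_b$-world to $x_a$ is $x_b$, for all $a,b\in G$.
So (S6) gives (ii). The points $x_a$ are distinct by (S1). By (ii) and the
connectedness of $G$, all pairs at distance $1$ go to pairs at one common distance
$s$, where $0<s\leq1$. Dilating by $1/s$ gives (i) and preserves (ii) and (iii).
\end{proof}

\section{Recovering the similarity}

\begin{theorem}\label{recover}
Let $X$ and $Y$ be spaces, with $X$ finite-dimensional. Then $\Log(X)=\Log(Y)$ iff
$X$ and $Y$ are linearly isometric.
\end{theorem}

\begin{proof}
Isometric spaces have the same logic. Suppose $\Log(X)=\Log(Y)$, so that the same
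formulas are realizable in both.

If $G$ consists of two points at distance $1$, the formula $\Sigma(G,K,m)$ does not
depend on the space containing $G$. For $K\geq8$ and $m=m_X(K)+1$ it is not
realizable in $X$, by lemma \ref{isolate}. Lemma \ref{intended} then gives
$m_Y(K)\leq m_X(K)$. So $Y$ is finite-dimensional and, by symmetry,
\[
m_X(K)=m_Y(K)\qquad(K\geq8).
\]
By (F2), this number is $2$ exactly in dimension one. All one-dimensional spaces
are isometric, so we may assume that both dimensions are at least two.

Let $G\subseteq X$ be linked, with $0\in G$, and let $K=4|G|$. The formula
$\Sigma(G,K,m_X(K))$ is realizable in $X$, hence in $Y$. Lemma \ref{isolate} gives
a map $f_G:G\ra Y$ with properties (i) and (ii), and we may assume $f_G(0)=0$. By
(F1), these sets $G$ form a directed family that covers $X$. Once $G$ contains a
fixed path of unit steps from $0$ to $x$, the number of steps bounds $\|f_G(x)\|$.
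So the $f_G$ have a pointwise limit along an ultrafilter containing all the sets
$\{G:G\supseteq G_0\}$. This limit $f:X\ra Y$ satisfies (i), (ii) and $f(0)=0$.

By (ii), two pairs at distance $r$ that share a point go to pairs at equal
distances. By (F1), the same holds for any two pairs at distance $r$. Thus
\[
\|f(a)-f(b)\|=g(\|a-b\|)
\]
for a function $g$, which is non-decreasing and subadditive, with $g(1)=1$. By
Fekete's lemma, $\lambda=\lim_{r\ra\infty}g(r)/r$ exists and is finite.

We claim that $g(K)>K/2$ for $K\geq8$. The map $f$ sends a largest packing of the
sphere of radius $K$ in $X$ to $m_Y(K)$ points of norm $g(K)$ with mutual distances
at least $1$. If $g(K)\leq K/2$, dilating gives $m_Y(K)$ points of norm $K$ with
mutual distances at least $2$. By (F2) we could add one more point and keep all
distances at least $1$, which is impossible. So $\lambda\geq1/2$.

The maps $x\mapsto f(kx)/(\lambda k)$, $k\geq1$, are pointwise bounded. Their limit
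along a non-principal ultrafilter is an isometric embedding $h:X\ra Y$ with
$h(0)=0$. By symmetry there is such an embedding $h':Y\ra X$. Now $h\circ h'$ maps
each ball $B(0,r)$ of $Y$ isometrically into itself. An isometric map of a compact
metric space into itself is onto. So $h$ is onto, and it is linear by the
Mazur--Ulam theorem.
\end{proof}

\begin{corollary}
$\Log(\E^1)\supsetneq\Log(\E^2)\supsetneq\Log(\E^3)\supsetneq\cdots$
\end{corollary}

\begin{proof}
The projection $\pi:\E^{n+1}\ra\E^n$ maps $B(x,r)$ onto $B(\pi x,r)$. So pulling a
valuation back along $\pi$ preserves truth, which gives the inclusions. They are
strict by theorem \ref{recover}.
\end{proof}

\section{Constants, Sums, Codes}

In this section we fix $n\geq2$ and work in $\E^n$, with standard basis
$e_1,\dots,e_n$. We first show that names for rational points may be used freely,
provided that every comparison looks only a bounded distance away.

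\begin{definition}
Add a constant $\underline a$ for each $a\in\mathbb{Q}^n$. A model is
\textit{standard} if each $\underline a$ denotes $\{a\}$. A formula is
\textit{anchored} if, in each subformula $\alpha\cp\beta$, the formula $\beta$ has
the form $\underline a$ or $\underline a\vee\beta'$. A \textit{problem} is an
anchored formula, some of whose atoms are declared closed. A \textit{solution} is a
standard model in which those atoms are closed and the formula holds at the origin.
\end{definition}

\begin{lemma}\label{constants}
From a problem one can compute a formula without constants that is realizable in
$\E^n$ iff the problem has a solution. A solution in Borel sets gives a realizing
valuation in Borel sets.
\end{lemma}

\begin{proof}
Let $\varphi$ be the anchored formula. After a dilation, its constants lie in
$Q=\Z^n\cap[-M,M]^n$ for some integer $M\geq1$.

If $\beta$ holds at $a$, the truth of $\alpha\cp\beta$ at $z$ depends only on
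$\alpha$ and $\beta$ inside $B(z,\|z-a\|)$. For $\|z\|\leq\rho$, this ball lies in
$B(0,2\rho+\|a\|)$. By induction on $\varphi$ we can therefore compute a radius $R$
with the following property. If an interpretation of the atoms and constants agrees
with a standard model inside $B(0,R)$, then the two agree on $\varphi$ at the
origin.

Let $G=\Z^n\cap[-M-1,M+1]^n$ and choose an integer $K\geq\max(4|G|,2R+2Mn)$. The
number $m=m_{\E^n}(K)$ is computable, by Tarski's decision procedure for the real
field. Let $\varphi'$ result from $\varphi$ by replacing each $\underline a$ with
$p_a$, where the atoms of $\Sigma(G,K,m)$, including $c$, are fresh. The required
formula is
\[
\Sigma(G,K,m)\ \wedge\ (p_0\ra\varphi')\ \wedge
\bigwedge_{\alpha\text{ declared closed}}\cl(\alpha).
\]
A solution gives a realizing valuation by lemmas \ref{closed} and \ref{intended}.

Conversely, take a realizing valuation and the points $x_a$ of lemma
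\ref{isolate}. We show that $a\mapsto x_a$ is isometric on $Q$. Fix $a\in Q$ and
consider the unit vectors $u_{\pm i}=x_{a\pm e_i}-x_a$. Put $w_i=u_i-u_{-i}\neq0$.
For $i\neq j$, property (ii) gives $\|u_{\pm i}-u_j\|=\|u_{\pm i}-u_{-j}\|$, that
is, $u_{\pm i}\perp w_j$. So $w_1,\dots,w_n$ is an orthogonal basis and
$u_{\pm i}$ are multiples of $w_i$. Hence $u_{-i}=-u_i$ and $u_1,\dots,u_n$ is an
orthonormal basis.

Each unit square of $Q$ therefore goes to a quadrilateral with unit sides and right
angles. Such a quadrilateral is a square: if its vertices are $0,u,z,v$, then
$z\cdot u=z\cdot v=1$ and $\|z\|^2=2$, so $z=u+v$. It follows that the basis
$u_1,\dots,u_n$ is the same at adjacent points of $Q$. After an isometry, $x_a=a$
for all $a\in Q$.

By (iii) and the choice of $K$, each $p_a$ with $a\in Q$ agrees with $\{a\}$ inside
$B(0,R)$. Since $\varphi'$ holds at the origin, so does $\varphi$ in the standard
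model with the same atoms. The declared atoms are closed by lemma \ref{closed}.
\end{proof}

The next fact is classical (see \cite{Erdos}). We include its short proof.

\begin{lemma}\label{triple}
If $F\subseteq\E^2$ is closed, only countably many points have three or more
nearest points in $F$.
\end{lemma}

\begin{proof}
Three nearest points of $x$ lie on a circle, so they span a triangle with non-empty
interior. For $x\neq x'$, the function
\[
z\mapsto(\|z-x\|^2-d(x,F)^2)-(\|z-x'\|^2-d(x',F)^2)
\]
is affine and not constant. It is at most $0$ at the nearest points of $x$ and at
least $0$ at those of $x'$. So triangles chosen for different points have disjoint
interiors.
\end{proof}

\begin{definition}
Let $I=[-1,1]$ and $A\oplus B=I\cap\{s+t:s\in A,\ t\in B\}$. \textit{Terms} are built
from unknown subsets of $I$ by the Boolean operations of $I$ and, if $n\geq3$, also
by $\oplus$. A \textit{system} is a finite set of conditions of the following forms,
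where $A,B,C$ are terms:
\begin{itemize}
\item[(a)] $A=B$; $A\neq\emptyset$; a given unknown is closed;
\item[(b)] $B=I\cap(uA+w)$, for rationals $u\neq0$ and $w$;
\item[(c)] $A\oplus B\subseteq C$;
\item[(d)] only if $n=2$: $A$ is countable.
\end{itemize}
\end{definition}

\begin{lemma}\label{systems}
From a system one can compute a problem that has a solution iff the system does.
For $n\geq3$, a solution of the system in Borel sets gives one of the problem in
Borel sets.
\end{lemma}

\begin{proof}
Every closed rational half-space is defined by some
$\underline a\cp\underline b$. So every rational polyhedron, in particular every
rational line, hyperplane or segment, is defined by an anchored formula without
atoms. If a definable set contains a rational point $a$, we write it with the
redundant disjunct $\underline a$, so that it may stand to the right of $\cp$. At
the origin, $\neg(\neg\psi\cp\underline{re_1})$ says that $\psi$ holds throughout
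$B(0,r)$. Hence a problem can require an anchored formula to hold at all points, or
at some point, of a bounded rational polyhedron.

Let $\ell=\R e_1$ and identify $I$ with $Ie_1$. A formula $\alpha$
\textit{represents} the set $\{t\in I:te_1\models\alpha\}$. We represent unknowns by
atoms, declared closed where required, and Boolean operations by connectives. This
deals with (a).

For $z\in\E^n$ put $x=(z_1+z_2)/2$ and $y=(z_1-z_2)/2$, so that $x+y=z_1$. Let
$\ell_\pm=\R(e_1\pm e_2)$. The nearest point on a line is the orthogonal
projection. So if $\alpha$ represents $A$, the formulas
\[
\alpha[x+y]:=\near{\ell}(\alpha\wedge I),\qquad
\alpha[x]:=\near{\ell_+}\,\alpha[x+y],\qquad
\alpha[y]:=\near{\ell_-}\,\alpha[x+y]
\]
hold at $z$ iff $x+y\in A$, $x\in A$ and $y\in A$, respectively.

Let $\alpha,\beta,\gamma$ represent $A,B,C$, and consider the plane spanned by $e_1$
and $e_2$. Condition (b) says that $\beta[x]\leftrightarrow\alpha[y]$ holds on the
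segment $x=uy+w$, $|x|\leq1$, of this plane. Condition (c) says that
$\alpha[x]\wedge\beta[y]\ra\gamma[x+y]$ holds on the polygon
$|x|,|y|,|x+y|\leq1$.

\textit{Sums, for $n\geq3$.} Let $H_t$ be the hyperplane $z_1=t$. The formula
$\near{H_0}(\ell\approx H_2)$ defines the pipe $P=\{z:d(z,\ell)=2\}$, which contains
$2e_2$. The nearest points of $P$ to $te_1$ are those with $z_1=t$. Since $n\geq3$,
the coordinate $z_2=x-y$ takes every value in $[-2,2]$ on them. Therefore
$\near{P}(\alpha[x]\wedge\beta[y])$ represents $A\oplus B$.

\textit{Countability, for $n=2$.} Take fresh atoms $f,g,h$, declare $f$ closed, and
put $F=\underline{10e_1}\vee f$. We require on $I$ that
\[
\alpha\ra\near{F}(g\wedge h)\wedge\near{F}(g\wedge\neg h)\wedge\near{F}\neg g.
\]
By lemma \ref{triple}, this makes $A$ countable. Conversely, let
$A=\{a_1,a_2,\dots\}$ be finite or countably infinite. The function
$\kappa(t)=\sum_i2^{-i}|t-a_i|$ is convex and $1$-Lipschitz, has a corner at every
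$a_i$, and satisfies $0\leq\kappa\leq2$ on $I$. Interpret $f$ as the closed set
\[
\{z:\|z-te_1\|^2\geq t^2-\kappa(t)+4\text{ for all }t\in I\}.
\]
It contains $10e_1$, so it equals $F$. Let $a\in A$ and let $2u$ be any of the
infinitely many slopes of supporting lines of $\kappa$ at $a$. Since $|2u|\leq1$, we
have $2ua-\kappa(a)+4\geq1>u^2$. Choose $v$ with $u^2+v^2=2ua-\kappa(a)+4$. Then
\[
\|(u,v)-te_1\|^2=t^2-\bigl(\kappa(a)+2u(t-a)\bigr)+4\geq t^2-\kappa(t)+4,
\]
with equality at $t=a$. So $(u,v)$ is a nearest point of $F$ to $ae_1$. Every point
of $A$ thus has infinitely many nearest points in $F$. We choose three for each,
never using a point twice, and define $g$ and $h$ on the chosen points as required.
\end{proof}

We now code relations on $\Pw$ by subsets of $I$. We identify a subset of $\omega$
with its sequence of bits.

\begin{definition}
An $r$-ary relation on $\Pw$ is \textit{basic} if it is the set of label sequences of
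the infinite paths from some vertex of a finite directed graph, whose edges have
labels in $\{0,1\}^r$ and in which every vertex has an outgoing edge. Let $\theta$
be a first-order sentence with basic relations and further relation symbols
$R_1,\dots,R_p$. An \textit{expansion} for $\theta$ is an interpretation of the $R_i$
on $\Pw$ that makes $\theta$ true.
\end{definition}

Write $X^+=\{i+1:i\in X\}$. The relations $X=Y$, $X\subseteq Y$, $X=\emptyset$,
$X=\{0\}$, $|X|\leq1$, $Y=X^+$ and $Y=X^+\cup\{0\}$ are basic.

\begin{lemma}\label{codes}
\begin{itemize}
\item[(1)] For $n\geq3$, from $\theta$ one can compute a system that has a solution
iff $\theta$ has an expansion. An expansion by countable relations gives a solution
in Borel sets.
\item[(2)] For $n=2$, from a universal sentence $\theta$ in which $R_1$ is unary,
one can compute a system that has a solution iff $\theta$ has an expansion in which
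$R_1$ is closed and countable.
\end{itemize}
\end{lemma}

\begin{proof}
Using fresh variables and equalities, we may assume that each $R_i$ is applied only
to blocks of consecutive variables, and each basic relation only to distinct
variables. This can be done so that a universal sentence stays universal. Let the
variables be $v_1,\dots,v_k$ and let $b=2^{k+1}$. The \textit{code} of
$(X_1,\dots,X_k)$ is
\[
\sum_{i\geq0}b^{-i-1}\sum_{j=1}^k2^{j-1}X_j(i)\ \in[0,1/2].
\]
All digits are less than $b-1$, so the coding is injective, and it is a
homeomorphism onto its image $T$. For $J\subseteq\{1,\dots,k\}$, with complement
$\bar J$, let $T_J$ be the set of codes of the tuples that are empty outside $J$.
Adding a code in $T_J$ to a code in $T_{\bar J}$ merges the two tuples.

Consider the graph of a basic $k$-ary relation, and read its labels as digits. The
sets $S_v$ of codes of the paths from $v$ are non-empty and compact, and
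\[
S_v=\bigcup\{(S_w+d)/b:\ v\ra w\text{ is an edge with label }d\}.
\]
The right-hand side is a contraction, for the Hausdorff metric, on tuples of
non-empty compact subsets of $I$. So these equations have no other solution in
non-empty closed sets. With one auxiliary unknown for each edge, conditions of forms
(a) and (b) therefore determine $S_v$. In this way we obtain the sets $T_J$ and the
set of codes satisfying each basic atomic formula.

For an $r$-ary symbol $R_i$ take an unknown $A_i\subseteq T_{\{1,\dots,r\}}$, which
codes its interpretation. Consider $R_i(v_{j+1},\dots,v_{j+r})$. Let
$J=\{j+1,\dots,j+r\}$ and $A'=2^jA_i\subseteq T_J$. The set of codes satisfying this
formula is the unique $C\subseteq T$ such that
\[
A'\oplus T_{\bar J}\subseteq C,\qquad
(T_J\setminus A')\oplus T_{\bar J}\subseteq T\setminus C.
\]
Connectives become Boolean operations relative to $T$.

For (2), we require that the set of codes satisfying the matrix of $\theta$ be $T$,
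and that $A_1$ be closed and countable.

For (1), suppose that $A$ is the set of codes satisfying $\psi$, and let $J=\{j\}$.
Then the set of codes satisfying $\exists v_j\psi$ is
\[
\bigl((A\oplus(-T_J))\cap T_{\bar J}\bigr)\oplus T_J.
\]
Here $-T_J$ is an unknown fixed by (b). So every subformula has a term, and we
require that the term of $\theta$ equal $T$. If the $R_i$ are countable, every
unknown introduced above is a countable union of compact sets.
\end{proof}

We represent the number $i$ by $\{i\}$. Then zero and successor are given by basic
relations, being a number is a Boolean combination of basic relations, and
membership is $\subseteq$. Let $\mathrm{Ar}$ be the universal sentence saying that
two ternary relations $\mathrm{Add}$ and $\mathrm{Mul}$ hold only of numbers, are
single-valued, and are closed under the usual recursion clauses for addition and
multiplication. Its only expansion consists of the true graphs, and it turns $\Pw$
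into the standard model of second-order arithmetic.

\section{Dimension, Complexity, Independence}

A $\Sigma^2_1$ statement asserts the existence of relations on $\Pw$ that satisfy a
sentence of second-order arithmetic with symbols for them. A set of numbers is
$\Pi^2_1$ if its complement is defined by such a statement.

\begin{theorem}\label{space}
For every $n\geq3$, $\Log(\E^n)$ is $\Pi^2_1$-complete.
\end{theorem}

\begin{proof}
A formula $\varphi$ is realizable iff there is a relation between its subformulas
and the points of $\R^n$ that obeys the truth conditions and relates $\varphi$ to
every point. The truth conditions quantify only over reals, so realizability is
$\Sigma^2_1$. Conversely, a $\Sigma^2_1$ statement $\exists R_1\dots R_p\,\theta$ is
true iff $\mathrm{Ar}\wedge\theta$ has an expansion. Lemmas \ref{codes}(1),
\ref{systems} and \ref{constants} compute a formula that is realizable exactly in
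that case.
\end{proof}

\begin{corollary}\label{CH}
For every $n\geq3$ there is a formula that, provably in ZFC, is valid in $\E^n$ iff
the continuum hypothesis is false.
\end{corollary}

\begin{proof}
Consider the $\Sigma^2_1$ statement that $\Pw$ has a linear order in which each
element has countably many predecessors. It follows from the continuum hypothesis.
It also implies it: any subset of size $\aleph_1$ is cofinal in such an order, so
$\Pw$ is a union of $\aleph_1$ countable sets. If $\varphi$ is the formula computed
from this statement, take $\neg\Box\varphi$.
\end{proof}

Excluding pathological sets as values of the atoms does not make the logic tame.

\begin{corollary}
For $n\geq3$, the set of formulas true everywhere in $\E^n$ under all valuations in
Borel sets is many-one equivalent to true second-order arithmetic.
\end{corollary}

\begin{proof}
Borel sets are coded by reals, so the Borel validity of a given formula is a sentence
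of second-order arithmetic. Conversely, if $\theta$ is such a sentence, the only
relation symbols to be interpreted in $\mathrm{Ar}\wedge\neg\theta$ are
$\mathrm{Add}$ and $\mathrm{Mul}$, and they are countable. By the same three lemmas,
the resulting formula $\varphi$ has a Borel realization iff $\theta$ is false. So
$\theta$ is true iff $\neg\Box\varphi$ is Borel valid.
\end{proof}

We turn to the plane, where sums are not available as terms but countability is
expressible.

\begin{lemma}\label{planeLower}
Realizability in $\E^2$ is $\Sigma^1_2$-hard.
\end{lemma}

\begin{proof}
Let $S\subseteq\omega$ be $\Sigma^1_2$. By the normal form theorem \cite{Jech}, there
are uniformly recursive trees $U_e$ on $2\times\omega$ such that $e\in S$ iff, for
some $X\subseteq\omega$, the tree
\[
U_{e,X}=\{s\in\omega^{<\omega}:(X{\upharpoonright}|s|,s)\in U_e\}
\]
has no infinite branch. A \textit{trace} of $s=(s_0,\dots,s_{j-1})$ is a finite set
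whose sequence of bits has the form
\[
0^{s_0}1\epsilon_0\ 0^{s_1}1\epsilon_1\cdots0^{s_{j-1}}1\epsilon_{j-1}\ 000\cdots,
\qquad\epsilon_i\in\{0,1\}.
\]
Let $C_{e,X}$ be the closure in $\Pw$ of the set of traces of members of $U_{e,X}$.
An infinite branch puts continuum many sets into $C_{e,X}$, one for each choice of
the bits $\epsilon_i$. Conversely, an infinite set in $C_{e,X}$ splits uniquely into
infinitely many blocks $0^{s_i}1\epsilon_i$, and $(s_i)$ is an infinite branch. So
$e\in S$ iff $C_{e,X}$ is countable for some $X$.

Code a binary string $\tau$ by the number with binary expansion $1\tau$, and a finite
set $Y$ by $\sum_{i\in Y}2^i$. Let $P_e(t,w)$ say that $t$ codes some $\tau$ and $w$
codes a trace of some $s$ with $(\tau,s)\in U_e$. Every recursively enumerable
relation is existentially definable from addition and multiplication
\cite{Matiyasevich}. So $P_e$ has an existential definition, computable from $e$. Let
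$\theta_e$ be the conjunction of $\mathrm{Ar}$ and the following clauses, for all
numbers $t,w$ and sets $Y$:
\begin{itemize}
\item $\mathrm{Fin}(0,\emptyset)$ and
$\mathrm{Fin}(w,Y)\ra\mathrm{Fin}(2w,Y^+)\wedge\mathrm{Fin}(2w+1,Y^+\cup\{0\})$;
\item $\mathrm{Br}(1)$ and $\mathrm{Br}(t)\ra\mathrm{Br}(2t)\vee\mathrm{Br}(2t+1)$;
\item $\mathrm{Br}(t)\wedge P_e(t,w)\wedge\mathrm{Fin}(w,Y)\ra R_1(Y)$.
\end{itemize}
Replacing the function terms by their graphs, used as hypotheses, makes $\theta_e$ a
universal sentence.

In any expansion, $\mathrm{Fin}$ relates each number to the finite set it codes, and
$\mathrm{Br}$ contains the codes of all initial segments of some $X$. If $R_1$ is
closed, it then contains $C_{e,X}$. Conversely, for any $X$ we get an expansion by
giving $\mathrm{Fin}$ and $\mathrm{Br}$ exactly these values and putting
$R_1=C_{e,X}$. So $e\in S$ iff $\theta_e$ has an expansion with $R_1$ closed and
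countable. Now apply lemmas \ref{codes}(2), \ref{systems} and \ref{constants}.
\end{proof}

For the upper bounds we separate the part of a valuation that a real can code. Given
a valuation, let $F_\psi$ be the closure of $\psi$. Let $d_\psi(x)$ be the distance
from $x$ to $F_\psi$, which is $\infty$ if $F_\psi$ is empty, and let $N_\psi(x)$ be
the set of nearest points of $F_\psi$ to $x$. Say that $\psi$ is \textit{reached} at
$x$ if some point of $N_\psi(x)$ satisfies $\psi$. The definition of $\cp$ gives
\begin{equation}\label{reach}
\begin{split}
x\models\alpha\cp\beta\quad\text{iff}\quad&d_\alpha(x)<d_\beta(x),\text{ or}\\
&d_\alpha(x)=d_\beta(x)\text{ and, if $\beta$ is reached at $x$, so is $\alpha$.}
\end{split}
\end{equation}

\begin{definition}
A \textit{certificate} for $\varphi$ gives an enumerated countable set $D_\psi$ of
points, possibly empty, for each subformula $\psi$ of $\varphi$. For a certificate,
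$F_\psi$ is the closure of $D_\psi$, and $d_\psi$, $N_\psi$ are defined from $F_\psi$
as above.
\end{definition}

\begin{lemma}\label{planeUpper}
Realizability in $\E^2$ is $\Sigma^1_2$.
\end{lemma}

\begin{proof}
To a certificate we attach a propositional theory. Its letters are
$\mathsf{t}(x,\psi)$ and $\mathsf{r}(x,\psi)$, for $x\in\E^2$ and subformulas $\psi$
of $\varphi$. They stand for ``true'' and ``reached''. The axioms are:
\begin{enumerate}
\item $\mathsf{t}(x,\varphi)$, the truth conditions at $x$ of the Boolean
subformulas, and the instances of (\ref{reach}) at $x$;
\item $\mathsf{t}(x,\psi)$ if $x\in D_\psi$, and $\neg\mathsf{t}(x,\psi)$ if
$x\notin F_\psi$;
\item $\mathsf{t}(y,\psi)\ra\mathsf{r}(x,\psi)$ if $y\in N_\psi(x)$;
\item $\mathsf{r}(x,\psi)\ra\bigvee_{y\in N_\psi(x)}\mathsf{t}(y,\psi)$ if
$|N_\psi(x)|\leq2$;
\item $\neg\mathsf{r}(x,\psi)$ if $|N_\psi(x)|\geq3$ and
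$N_\psi(x)\cap D_\psi=\emptyset$.
\end{enumerate}

Take an assignment that satisfies the theory, and let
$E_\psi=\{x:\mathsf{t}(x,\psi)\}$. By 2, the closure of $E_\psi$ is $F_\psi$. By
2--5, $\mathsf{r}(x,\psi)$ holds iff $N_\psi(x)$ meets $E_\psi$. Give each atom $p$
the value $E_p$. By 1 and induction, each $\psi$ has the value $E_\psi$, and
$\varphi$ is realized.

Conversely, take a valuation that realizes $\varphi$. Let $D_\psi$ be a countable
dense subset of $\psi$ that meets $N_\psi(x)$ whenever $|N_\psi(x)|\geq3$ and $\psi$
is reached at $x$. Such a set exists by lemma \ref{triple}. The intended assignment
then satisfies the theory.

By propositional compactness, $\varphi$ is therefore realizable iff there is a
certificate for which every finite set of axioms is satisfiable. A certificate is
coded by a real, and so is a finite set of axioms. It remains to check that being an
axiom is arithmetical in these reals; satisfiability of a finite set clearly is.
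Only the conditions on $|N_\psi(x)|$ need comment. We have $|N_\psi(x)|\geq j$ iff
$j$ pairwise disjoint closed rational discs meet $N_\psi(x)$. By compactness, such a
disc $Q$ meets $N_\psi(x)$ iff, for every rational $\varepsilon>0$, some
$y\in D_\psi$ has $d(y,Q)<\varepsilon$ and $\|x-y\|<d_\psi(x)+\varepsilon$. This is
arithmetical.
\end{proof}

\begin{theorem}\label{plane}
$\Log(\E^2)$ is $\Pi^1_2$-complete.
\end{theorem}

\begin{proof}
By lemmas \ref{planeLower} and \ref{planeUpper}.
\end{proof}

On the line, a certificate can also settle the truth values at all the nearest
points that matter.

\begin{lemma}\label{lineUpper}
Realizability in $\E^1$ is $\Sigma^1_1$.
\end{lemma}

\begin{proof}
Call an endpoint of a component of $\R\setminus F_\psi$ a \textit{$\psi$-end}. There
are countably many, and if $x\notin F_\psi$ then $N_\psi(x)$ consists of $\psi$-ends.
Given a certificate, call a set $\Psi$ of subformulas \textit{admissible} at $x$ if
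it contains $\varphi$, respects the Boolean connectives, contains $\psi$ only when
$x\in F_\psi$, and obeys (\ref{reach}). Here $\psi$ counts as reached iff either
$\psi\in\Psi$, or $x\notin F_\psi$ and $N_\psi(x)$ meets $D_\psi$. We claim that
$\varphi$ is realizable iff some certificate satisfies:
\begin{itemize}
\item[(A)] every $x\in\R$ has an admissible set;
\item[(B)] every $x$ that lies in some $D_\chi$ or is a $\chi$-end for some $\chi$ has
an admissible set $\Psi$ such that, for all $\psi$: if $x\in D_\psi$ then
$\psi\in\Psi$, and if $x$ is a $\psi$-end outside $D_\psi$ then $\psi\notin\Psi$.
\end{itemize}
Given a realizing valuation, let $D_\psi$ be a countable dense subset of $\psi$ that
contains all $\psi$-ends satisfying $\psi$. Then (A) and (B) hold. Conversely, choose
an admissible $\Psi_x$ at each $x$, as in (B) where it applies, and put
$E_\psi=\{x:\psi\in\Psi_x\}$. The closure of $E_\psi$ is $F_\psi$, and $\psi$ counts
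as reached at $x$ iff $N_\psi(x)$ meets $E_\psi$. As in lemma \ref{planeUpper},
$\varphi$ is realized.

Condition (B) is arithmetical in the certificate, since the $\psi$-ends are the
nearest points of $F_\psi$ to rationals outside $F_\psi$. The set where (A) fails is
a Boolean combination, computable from $\varphi$, of the sets
\[
\R\setminus F_\psi,\qquad\{x:d_\alpha(x)<d_\beta(x)\},\qquad
\{x\notin F_\psi:N_\psi(x)\cap D_\psi=\emptyset\}.
\]
These sets are open, with codes uniformly arithmetical in the certificate. So the set
where (A) fails is a countable union of compact sets with uniformly arithmetical
codes. By the Heine--Borel theorem, its emptiness is arithmetical too. The only
quantifier over reals that remains is the one over certificates.
\end{proof}

\begin{lemma}\label{lineLower}
Realizability in $\E^1$ is $\Sigma^1_1$-hard.
\end{lemma}

\begin{proof}
It is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter machine,
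started at its first instruction with zero counters, has a computation that executes
this instruction infinitely often \cite{AH}. We reduce this problem. Indices are
taken modulo $9$, and atoms are made closed by lemma \ref{closed}.

\textit{The grid.} Take pairwise disjoint non-empty closed atoms $a_i$ and require
\[
a_i\ra(a_{i-1}\approx a_{i+1})\wedge\bigwedge_{j\neq i}(a_{i+1}\cp a_j).
\]
Let $x\in a_i$ and let $r>0$ be its distance from $\bigcup_{j\neq i}a_j$. One of
$x\pm r$ is in $a_{i-1}$ and the other is in $a_{i+1}$. No other point of
$(x-r,x+r)$ is in $a_i$, because it would have only one nearest point in
$\bigcup_{j\neq i}a_j$. So $x\pm r$ are the immediate neighbours of $x$ in
$\bigcup_ja_j$. Repeating the argument at $x\pm r$ shows that this union is an
arithmetic progression, coloured cyclically. We may thus assume $a_i=i+9\Z$, and this
valuation does satisfy the requirement. The formula
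$b_i:=\bigwedge_{j\neq i,i+1}((a_i\prec a_j)\wedge(a_{i+1}\prec a_j))$ then defines
the union of the intervals $(t,t+1)$ with $t\in a_i$.

\textit{Registers.} A register $u$ consists of closed atoms $u_i,u_i'$ subject to
\[
u_i\ra b_i,\qquad a_i\ra(u_i\prec a_{i+1}),\qquad u_i\ra(a_i\approx u_i'),\qquad
\neg(u_i'\wedge a_i).
\]
For $t\in a_i$ there is a $u_i$-world $t+x$ with $0<x<1$. It is unique, because
$t+2x$ must be the least point of $u_i'$ above $t$. Write $u(t)=x$. Every function
$u:\Z\ra(0,1)$ arises in this way, by taking the points $t+u(t)$ for $u_i$ and the
points $t+2u(t)$ for $u_i'$. At $t\in a_i$ we can express:
\[
\begin{array}{ll}
u(t)\leq v(t) & \text{by }\ u_i\cp v_i,\\
u(t)=1/2 & \text{by }\ \near{u_i}(a_i\approx a_{i+1}),\\
v(t)=2u(t) & \text{by }\ \near{u_i}(a_i\approx v_i),\\
v(t+1)=1-u(t) & \text{by }\ \near{a_{i+1}}(u_i\approx v_{i+1}),\\
v(t)=1-u(t) & \text{by }\ \near{h_i}(u_i\approx v_i)\wedge
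((u_i\cp h_i)\leftrightarrow(h_i\cp v_i)).
\end{array}
\]
Here $h$ is a register required to be constantly $1/2$. The last two lines give, for
any register $u$, an auxiliary register whose value at $t$ is $u(t+1)$. The operator
$\near{a_{i+1}}$ reads ordinary atoms at $t+1$.

\textit{The machine.} Label each integer by exactly one atom, standing for an
instruction or for ``idle''. Represent the counter value $k$ by the register value
$2^{-k-1}$. Zero tests, increments and decrements become comparison with $1/2$,
halving and doubling. We require that some integer carry the initial configuration,
and that whenever $t$ carries an instruction, the label and registers at $t+1$ result
from a step of the machine. Finally, for one more register $w$, we require
$w(t+1)=2w(t)$ whenever $t$ carries an instruction other than the first.

A realizing valuation yields an infinite computation. Since $0<w<1$, it returns to
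the first instruction infinitely often. Conversely, given such a computation, place
it on the non-negative integers, let the negative ones be idle, and choose $w$ small
enough after each return.
\end{proof}

\begin{theorem}\label{line}
$\Log(\E^1)$ is $\Pi^1_1$-complete.
\end{theorem}

\begin{proof}
By lemmas \ref{lineUpper} and \ref{lineLower}.
\end{proof}

\begin{corollary}
No $\Log(\E^n)$ is recursively axiomatizable. The set $\Log(\E^n)$ is the same in all
forcing extensions iff $n\leq2$.
\end{corollary}

\begin{proof}
The first claim follows from theorems \ref{space}--\ref{line}. The equivalences in
lemmas \ref{planeUpper} and \ref{lineUpper} are theorems of ZFC, and $\Sigma^1_2$
statements are absolute for forcing extensions by Shoenfield's theorem \cite{Jech}.
For $n\geq3$ use corollary \ref{CH}, since both the continuum hypothesis and its
negation can be forced.
\end{proof}

\section{Related Works}

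The closest work is that of Sheremet, Wolter and Zakharyaschev \cite{SWZ}. Their
language compares infima of distances and can say whether an infimum is attained, so
it is richer than that of Lewis and defines topological closure. They axiomatize its
logic over all metric spaces, and they prove, through Diophantine equations, that its
logic over the real line and some other spaces is not recursively enumerable. With
Tishkovsky \cite{STWZ}, they had shown that comparative similarity is undecidable
over finite subspaces of Euclidean spaces. The idea of forcing an evenly spaced grid
by equidistance, used in lemma \ref{lineLower}, comes from this line of work.
Theorems \ref{space}--\ref{line} give the exact complexity, already for the language
of Lewis, and show that it changes with the dimension.

Agnew, Gutierrez-Hougardy, Harding, Shapirovsky and West \cite{Agnew} distinguish the
dimensions of Euclidean spaces by modalities for distance less than, equal to or
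greater than $1$, using packing arguments among others. Their modalities have a unit
of length built in. In lemma \ref{isolate} the scale must be extracted from the
valuation, and theorem \ref{recover} recovers the norm as well as the dimension.

Schlechta and Makinson \cite{SM} showed that closeness relations given by a separate
metric for each world can be replaced by relations given by one common metric without
changing the valid formulas. Aguilera-Ventura, Herzig, Liu and Lorini \cite{Hamming}
showed that models based on Hamming distance suffice for the logics $\mathbf{VC}$ and
$\mathbf{VCU}$. In both cases the set of worlds may vary with the model, and the
logic does not detect the extra structure. Theorem \ref{recover} concerns one fixed
space.

Kocurek, Walsh and Weiss \cite{KWW} proved that the selection function semantics of
Stalnaker is not recursively axiomatizable once first-order quantifiers are added.
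Our formulas are propositional. Over the abstract frame classes of Lewis they are
decidable, with complexities studied by Friedman and Halpern \cite{FH}. From
\cite{PUC} we use only the language and its semantics, and none of the claims about
its calculus or complexity.

Several tools are borrowed. The choice of scale in lemma \ref{isolate} is the
argument behind Ekeland's principle \cite{Ekeland}. Maps that preserve equality of
distances, like $f$ in theorem \ref{recover}, were studied by Vogt \cite{Vogt}.
Lemma \ref{codes} uses Hutchinson's uniqueness argument \cite{Hutchinson}. Obtaining
projections from sums of sets goes back to Erd\H{o}s and Stone \cite{ES}, and Je\.z
and Okhotin \cite{JO} code quantifiers by equations between sets of integers. The
reduction of well-foundedness to countability in lemma \ref{planeLower} is the usual
proof of a theorem of Hurewicz \cite{Kechris}.

\section*{Conclusions}

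When proximity is given by a norm in finite dimension, the propositional laws of
counterfactuals determine it up to linear isometry. In this setting, the hope of
learning about similarity from the logic is fully met.

For Euclidean proximity, the same expressive power rules out a complete effective
calculus, whether with labels or without them. From dimension three on, ZFC, if
consistent, does not even settle which formulas such a calculus should prove.

Our method needs a known finite dimension, since the number of guards depends on it.
It leaves open the complexity of the logic of infinite-dimensional Hilbert space and
of $\bigcap_n\Log(\E^n)$, the laws that hold however many respects of comparison
there are.

\end{document}
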